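# Tight Regret Bounds for Markdown Pricing in Regular Pool Markets with an Unknown Feature Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** A seller marks down one product to a pool of $n$ customers who check the price at random times and reveal their features only when they buy. For a fixed price ladder, recent work obtains $O(\sqrt n)$ regret in this model, and $O(1)$ regret when the optimal schedule holds the top price for a fixed time. Both results assume that the distribution of features in the pool is known. We determine the minimax regret when it is unknown.

We consider $k\ge3$ evenly spaced prices, known smooth noise with a strictly increasing hazard rate, and regular markets, meaning that demand is log-concave and features are nondegenerate. Uniformly in $k$, the minimax regret is of order $n^{2/3}+\Lambda n/k$, where $\Lambda$ is an explicit factor between $1$ and about $\log^* n$. It is of order $\sqrt{n\log n}+n/k$ if the top price is known to be held for a fixed time. It is of order $n^{2/5}+\sqrt{n/k}$ if a fixed band of top prices is known to be skipped. The upper bounds hold for every such noise law. The lower bounds hold for Gaussian noise and two customer groups.

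For a fixed ladder, regret therefore becomes linear in the regime where it was bounded. The rate $\sqrt n$ survives if the top price is known to be useless, and it is then optimal.

**Keywords:** Markdown pricing · Persistent customers · Selection bias · Minimax regret

## 1 Introduction

A seller of a seasonal or durable good often faces the same customers for the whole selling period. They look at the price from time to time, and each leaves after one purchase. The pool model of [6] describes this situation. The recent paper [1] adds valuations that depend linearly on customer features and lets the seller see completed transactions only. Its markdown policy has regret $O(\sqrt n)$ on a fixed price ladder. When the optimal schedule holds the top price for a fixed time, learning is free and regret is $O(1)$.

These guarantees rest on a comparison between the buyers and the population they come from, whose feature distribution $F$ is taken as known. This is a strong requirement in a model where no non-buyer is ever seen. We ask how much of the theory survives without it.

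Sales at one price reveal the product of a group's size and its probability of accepting that price. A small eager group and a large reluctant group can generate the same data, although they call for different markdowns. A second price separates the two explanations. However, the second price must be lower than the first, and the cut cannot be undone. Its cost depends on how fine the ladder is and on whether the top price was worth keeping.

We find the resulting minimax regret up to constant factors, simultaneously in the pool size $n$ and the number $k$ of evenly spaced prices. The upper bounds assume log-concave demand, nondegenerate features, and known smooth noise with a strictly increasing hazard rate. The matching lower bounds use Gaussian noise and two groups.

| Prior knowledge of the optimal schedule | Any $k\ge3$ | Fixed $k$ | $k\ge\sqrt n$ |
|---|---|---|---|
| None | $n^{2/3}+\Lambda n/k$ | $n$ | $n^{2/3}$ |
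| It holds the top price for a fixed time | $\sqrt{n\log n}+n/k$ | $n$ | $\sqrt{n\log n}$ |
| It skips a fixed band of top prices | $n^{2/5}+\sqrt{n/k}$ | $\sqrt n$ | $n^{2/5}$ |

Writing $\log^{(m)}$ for the $m$-fold logarithm, the factor in the first row is
$$\Lambda=\min\{m\ge1:\ \log^{(m)}n\le 1+n/k^3\}.\tag{1}$$

The table has three consequences. First, the guarantees of [1] cannot be extended to unknown $F$. In their free-learning regime, regret on a fixed ladder rises from $O(1)$ to order $n$, and no refinement of the ladder brings it down to $O(\sqrt n)$.

Second, the favorable case is now the one in which the top prices are useless, because the seller can pass through them and lose only time. On a fixed ladder one such price restores the rate $\sqrt n$. On a fine ladder the rate improves to $n^{2/5}$.

Third, uncertainty about which case holds can cost more than either case. On a fine ladder it raises the exponent to $2/3$. When $k$ is of order $n^{1/3}$, the seller must make an unbounded number of exploratory cuts, and the minimax regret is of order $n^{2/3}\log^*n$.

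Section 2 discusses earlier work and Section 3 gives the model. Section 4 analyzes the benchmark uniformly in $k$. Section 5 presents the estimator and the policies, and Section 6 states the regret bounds. The appendices contain the proofs.

## 2 Related Literature

**Pricing a pool.** Cui, Jia and Lavastida [6] introduce the pool model and prove that revenue is concave in the markdown schedule. For a pool without features, they obtain $\tilde O(k^{2/3}n^{2/3})$ regret with a policy that is not required to be monotone. Our correction for depletion is a variant of their debiasing idea.

The closest work is [1], from which we take the model, the benchmark and the telescoped revenue formula. It also proves a local $\Omega(n^{1/3})$ lower bound through the relative entropy of stopped counting processes, a tool that we use too. It keeps $F$ known and $k$ fixed. We do not address the gap between its two bounds for known $F$.

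**Markdowns and irreversible experiments.** Hu and Wei [9] study allocation rules that cannot return to an earlier option. For a stream of fresh customers, Chen [4] studies monotone policies under nonparametric demand, and Jia, Li and Ravi [10] study parametric demand. The latter already use two nearby exploration prices, with an estimation error inversely proportional to their distance, and they act on one side of a confidence interval. Their benchmark is a single price, whereas ours is a path that depletes the pool.

Cheung, Simchi-Levi and Wang [5] show that a budget of $m$ price changes leads to an $m$-fold logarithm in the regret. The factor $\Lambda$ has a similar origin, although we impose no budget.

**Uninformative prices.** Lower bounds built on a price at which two demand models agree appear in [3], and [11] measures information by price dispersion. Here the unknown $F$ makes every price uninformative for some pair of markets. The exponent $2/3$ also occurs for a finite market under Bass diffusion [2], where the diffusion coefficients are unknown.

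**Selection bias.** Recovering a population from several differently selected samples is a classical problem [7, 14]. Moment equations for a selection mechanism appear in [12]. Our identification argument is of this kind. We need a version that is quantitative as the two selection rules approach each other and that allows adaptive sampling from one pool.

## 3 Market Model and Market Classes

### 3.1 Market and observations

There are $n$ customers and a horizon $[0,T]$. Customer $i$ has features $X_i\sim F$ and valuation $V_i=X_i^\top\theta+\varepsilon_i$, where $\varepsilon_i\sim G$. She checks the price at the times of a Poisson process, whose known rate we scale to one. She buys and leaves at the first check at which the price is at most $V_i$. All features, shocks and check processes are independent.

The seller sees the time of each purchase and the buyer's features. It knows $n$, $G$ and compact sets $\Theta,\mathcal X\subset\mathbb R^d$ containing $\theta$ and the support of $F$. It does not know the *market* $M=(\theta,F)$.

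Fix $\bar p>\underline p>0$ and let $W=\bar p-\underline p$. For $k\ge3$, the ladder is
$$p_j=\bar p-(j-1)h,\qquad h=W/(k-1),\qquad j=1,\dots,k.$$
With $\bar G=1-G$, define the *buyer measure*, the demand and the valuation density by
$$\mu_p(dx)=\bar G(p-x^\top\theta)F(dx),\qquad A(p)=\mu_p(\mathcal X),\qquad f=-A'.$$

**Assumption 1 (Noise).** *The law $G$ has a positive, continuously differentiable density $g$, and its hazard rate $H=g/\bar G$ has a positive derivative.*

**Assumption 2 (Regular market).** *For a fixed $\kappa>0$, we have $\int xx^\top dF\succeq\kappa I_d$, and $\log A$ is concave on $[\underline p,\bar p]$.*

Gaussian and logistic noise satisfy Assumption 1. Both assumptions are in force throughout.

### 3.2 Markdown policies and regret

A markdown policy chooses stopping times $0=S_0\le S_1\le\dots\le S_k=T$ of the purchase history, which may include a random seed. It posts $p_j$ on $(S_{j-1},S_j]$. As in [1], its regret is the best expected revenue of a deterministic markdown schedule for $M$, minus its own expected revenue.

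Fix $\underline\Delta\in(0,T/2]$ and $\gamma\in(0,W/4]$. We consider three classes.

- $\mathcal M$ contains all regular markets.
- $\mathcal M_{\rm use}$ contains those whose optimal schedule holds $\bar p$ for at least $\underline\Delta$. This is the free-learning regime of [1].
- $\mathcal M_{\rm skip}$ contains those whose optimal schedule gives no time to prices above $\bar p-\gamma$. If $\gamma\le h$, this says only that $p_1$ is skipped.

For a class $\mathcal C$, let $\mathfrak R_{n,k}(\mathcal C)$ be the infimum over markdown policies of the supremum of regret over $\mathcal C$.

Positive constants $c,C$ may depend on $T,\underline p,\bar p,G,\mathcal X,\Theta,\kappa,\underline\Delta,\gamma$. They never depend on $n$, $k$, the market or the policy. The same applies to $\asymp$ and to the threshold $n_0$, and we always assume $n\ge n_0$. We write $y^\pm=\max\{\pm y,0\}$, $[y]$ for the projection of $y$ onto $[0,T]$, and $\lceil y\rceil_h$ for the least multiple of $h$ that is at least $y$.

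## 4 Markdown Benchmark

Let $a_0=A(\bar p)$ and $a_i=A(p_{i+1})-A(p_i)$ for $1\le i<k$. Let $b_j=h$ for $j<k$ and $b_k=\underline p$. With probability $a_i$, a customer first becomes willing to buy at $S_i$. Her payment is then the sum of $b_j$ over those $j>i$ for which she has bought by $S_j$. Expected revenue per customer is therefore
$$r(S)=\sum_{0\le i<j\le k}a_ib_j\,(1-e^{S_i-S_j}).\tag{2}$$
For $S$ in the box $[0,T]^{k-1}$, with $S_0=0$ and $S_k=T$, and for $1\le j<k$, put
$$U_j=\sum_{i<j}a_ie^{S_i},\qquad Y_j=\sum_{l>j}b_le^{-S_l},\qquad Z_j(S)=\frac12\log\frac{hU_j}{a_jY_j}.\tag{3}$$

**Lemma 1 (Ideal switching times).** *A regular market has a unique optimal schedule $S^*$. Let $z=Z(S^*)$ and $\mathcal L(S)=r(S^*)-r(S)$.*

*(i) We have $S_j^*=[z_j]$, $|z_j|\le C$, and $c_1h\le z_{j+1}-z_j\le C_1h$.*

*(ii) We have $\mathcal L(S)\asymp h\sum_{j=1}^{k-1}\ell(S_j,z_j)$, where, for $s\in[0,T]$,*
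$$\ell(s,z)=(s-z)^2-([z]-z)^2=(s-[z])^2+2\,|s-[z]|\,|z-[z]|.$$
*Moreover, $\ell([y],z)\le(y-z)^2$ for every real $y$.*

*(iii) For a second regular market $\tilde M$,*
$$\|z-\tilde z\|_\infty\le C\Big(|A(\bar p)-\tilde A(\bar p)|+\sup_{[\underline p,\bar p]}|f-\tilde f|\Big).$$
*If $\delta\ge0$ and $\tilde Z\ge Z+\delta$ coordinatewise on the box, then $\tilde z\ge z+\delta$.*

A negative $z_j$ means that $p_j$ should be skipped, and its size measures the cost of lingering there. The next lemma extends the loss formula to adaptive policies.

**Lemma 2 (Regret identity).** *The regret of any markdown policy equals $n\,\mathbb E[\mathcal L(S)]$, where $S$ is the schedule that the policy produces when it is fed the purchases of only $n-1$ customers.*

From now on, all probabilities refer to this experiment with $n-1$ customers. Appendix A proves both lemmas.

## 5 Learning from Two Prices

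It is convenient to let a policy run beyond $T$. If it leaves $p_j$ at time $\sigma_j$, the implemented switching time is $S_j=\min\{\sigma_j,T\}$.

### 5.1 Estimator

Suppose that price $p$ is held on a window $(t,t+\tau]$, with $\tau\le1$. Every earlier buyer is also willing to pay $p$. We therefore estimate $\mu_p$ by
$$\int\phi\,d\hat\mu_p=\frac1{n-1}\Bigg(\sum_{i\text{ bought by }t}\phi(X_i)+\frac1{1-e^{-\tau}}\sum_{i\text{ bought in }(t,t+\tau]}\phi(X_i)\Bigg).\tag{4}$$

Fix a compact interval containing all values $x^\top\theta$. Let $\mathcal T$ consist of the functions $x\mapsto\psi(x^\top\theta)x_l$, where $\theta\in\Theta$, $0\le l\le d$, $x_0=1$, and $\psi$ is 1-Lipschitz and bounded by one on that interval. For a signed measure $\mu$, put $\|\mu\|=\sup_{\phi\in\mathcal T}|\int\phi\,d\mu|$.

Given windows at prices $p>p'$, choose a market in the class under consideration that minimizes $\|\mu_p-\hat\mu_p\|+\|\mu_{p'}-\hat\mu_{p'}\|$ to within $1/n$. A finite net of candidates suffices, since $\mathcal T$ is totally bounded in the supremum norm. Let $\hat z$ be the ideal switching times of the chosen market.

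**Proposition 1 (Two-price estimation).** *With probability at least $1-1/n$, the pool $(X_i,V_i)_i$ is typical, in the sense that the following holds. Consider two windows of length $\tau\le1$ that start at stopping times and have prices at least $\eta$ apart. Suppose that $\tau$, $\eta$ and both prices are determined when the first window starts. Conditionally on the pool and the past at that time,*
$$\mathbb P\left(\|\hat z-z\|_\infty>C_2\sqrt{\frac{u}{n\tau\eta^2}}\right)\le8e^{-u}\qquad\text{for }u\ge\max\{1,\tau\log n\}.\tag{5}$$

The proof is in Appendix B.

### 5.2 Tracking routine

All three policies end with the same routine. It starts at a time $t_0$ and a price $p_{j_0}$. Its parameters are a positive multiple $\eta$ of $h$ and a duration $\tau\le1$. For $m\ge0$, define
$$j_m=j_0+(2^m-1)\eta/h,\qquad \tau_m=2^{-2m/3}\tau,\qquad \delta_m=2^{-2m/3}(n\tau\eta^2)^{-1/2}.$$
*Block $m$* consists of the indices $j<k$ with $j_m\le j<j_{m+1}$.

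On entering block $m$, the routine holds $p_{j_m}$ for time $\tau_m$. For $m\ge1$, it then computes $\hat z^{(m)}$ from this hold and the first $\tau_m$ time units of the previous hold. It leaves each price $p_j$ as soon as any hold there is complete and the time is at least a target $y_j$. There are two choices of target for $j$ in block $m$.

- *Plain targets* are $y_j=\hat z^{(m)}_j-2\tau_m$, where $\hat z^{(0)}$ is supplied in advance.
- *Cautious targets* are $y_j=0$ in block $0$, and $y_j=\hat z^{(m)}_j-2\tau_m-3C_2\delta_m\sqrt{\log n}$ for $m\ge1$.

### 5.3 Policies

**Policy for $\mathcal M_{\rm use}$.** Start the cautious routine at time zero and price $\bar p$, with $\eta=\lceil\sqrt{\log n/n}\,\rceil_h$ and $\tau=\min\{1,\underline\Delta/3\}$.

**Policy for $\mathcal M_{\rm skip}$.** Let $\eta=\lceil n^{-1/5}\rceil_h$ and $\tau_*=\sqrt{\eta/n}$. Hold $\bar p$ for time $\tau_*$, and then hold the highest ladder price not exceeding $\bar p-\gamma$ for time $\tau_*$. Compute $\hat z^{(0)}$ from these windows. Let $j_0$ be the first index with $\hat z_j^{(0)}>0$, or $k$ if there is none. The fitted market lies in $\mathcal M_{\rm skip}$, so moving to $p_{j_0}$ does not raise the price. Start the plain routine there with $\tau=(n\eta^2)^{-1/3}$.

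**Policy for $\mathcal M$.** Let $\epsilon=h+n^{-1/3}$ and $I=n\epsilon^3$. If $I\ge\log n$, start the cautious routine at once, with $\eta=\lceil\epsilon\rceil_h$ and $\tau=\min\{1,\epsilon\}$.

Otherwise, first run a sequence of probes. A *probe* of shape $(\eta,\tau)$ holds the current price for time $\tau$, cuts it by $\lceil\eta\rceil_h$, holds the new price for time $\tau$, and computes $\hat z_1$. Each level $\nu\ge2$ has three shapes:
$$\text{balanced: }(\epsilon\nu,\ \epsilon\nu),\qquad\text{slow: }(\epsilon/\nu,\ \epsilon\nu^5),\qquad\text{steep: }(\epsilon\nu^2,\ \epsilon/\nu).$$
All three satisfy $n\tau\eta^2=I\nu^3$ and $\eta\tau\ge\epsilon^2\nu$. The first probe is balanced at level $2$. After a probe at level $\nu$, proceed as follows.

1. Compute $\nu^\sharp=\exp\{I\nu^3\hat z_1^2/(12C_2^2)\}$.
2. If $\nu^\sharp\le2\nu$, select the balanced shape at level $2\nu$. Otherwise, select level $\min\{\nu^\sharp,2\log n\}$, with the slow shape if $\hat z_1>0$ and the steep shape if $\hat z_1<0$.
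3. If the new level is below $\log n$, probe with the selected shape $(\eta,\tau)$. Otherwise, start the cautious routine at the current price with parameters $\lceil\eta\rceil_h$ and $\tau$.

Thus the policy pays for information with time when the top price looks valuable, and with price cuts when it looks useless.

## 6 Regret Analysis

### 6.1 Upper bounds

**Theorem 1 (Upper bounds).** *Under Assumptions 1 and 2, for all $k\ge3$ and $n\ge n_0$,*
$$\mathfrak R_{n,k}(\mathcal M)\le C\big(n^{2/3}+\Lambda n/k\big),$$
$$\mathfrak R_{n,k}(\mathcal M_{\rm use})\le C\big(\sqrt{n\log n}+n/k\big),$$
$$\mathfrak R_{n,k}(\mathcal M_{\rm skip})\le C\big(n^{2/5}+\sqrt{n/k}\big).$$

Appendix C shows that the policies of Section 5.3 attain these bounds.

### 6.2 Matching lower bounds

**Theorem 2 (Lower bounds).** *Let $G$ be standard Gaussian, $\mathcal X=\{(1,0),(0,1)\}$ and $\Theta=[-B,B]^2$. Suppose that $B$ is sufficiently large and $\kappa$ sufficiently small, in terms of $T,\underline p,\bar p$ alone. Then, for all $k\ge3$ and $n\ge n_0$,*
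$$\mathfrak R_{n,k}(\mathcal M)\ge c\big(n^{2/3}+\Lambda n/k\big),$$
$$\mathfrak R_{n,k}(\mathcal M_{\rm use})\ge c\big(\sqrt{n\log n}+n/k\big),$$
$$\mathfrak R_{n,k}(\mathcal M_{\rm skip})\ge c\big(n^{2/5}+\sqrt{n/k}\big).$$

Here $F$ is a single number, the share of the first group. If that number were revealed, the markets in the proof would satisfy all the assumptions of [1]. The bounds also hold against the hindsight benchmark of [1], which is at least as large as ours.

The proof rests on *twin* markets, which have the same buyer measure at a chosen price but different optimal schedules. Moving a distance $\eta$ from that price for time $t$ yields information of order at most $nt\eta^2$. The three rates come from the following tradeoffs.

In $\mathcal M_{\rm use}$, an early cut of size $\eta$ costs $n\eta$. A mistaken decision to wait costs order $n$ and has probability at least $ce^{-Cn\eta^2}$. Balancing the two gives $\sqrt{n\log n}$, and the ladder forces $\eta\ge h$.

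In $\mathcal M$, waiting may also cost $nt$, so both $\eta$ and $t$ must be small. This gives $n^{2/3}$. In addition, each new price has its own twin, which can be rejected only with data from earlier prices. The safe waiting time grows at most exponentially with each cut, which gives $\Lambda$.

In $\mathcal M_{\rm skip}$, an initial accuracy $\delta$ costs $\delta^{-2}$. The remaining error affects a price range of width at least of order $h+\delta$, and costs $n(h+\delta)\delta^2$.

Appendix D constructs the twins and Appendix E proves the theorem.

### 6.3 How much must be known about the population?

The same construction bounds the amount of outside data needed to replace knowledge of $F$.

**Proposition 2 (Surveys).** *In the setting of Theorem 2, give the seller $N$ independent draws from $F$ before the sale, independent of the pool. Every markdown policy has regret at least $cn/(k(N+1))$ on some market in $\mathcal M_{\rm use}$.*

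On a fixed ladder, a uniform $O(\sqrt n)$ guarantee thus requires $N=\Omega(\sqrt n)$. A uniform $O(1)$ guarantee requires a survey whose size is proportional to the whole pool.

## 7 Conclusion

When the feature distribution is unknown, demand extrapolation from buyer features requires price variation, and a markdown policy can create variation only by giving up prices. For regular markets on an evenly spaced ladder, we have determined the worst-case cost of doing so. Free learning disappears, and prices that the optimal schedule never uses become valuable as experiments.

Our lower bounds concern Gaussian noise, and we make no claim about the computational cost of the minimum-distance estimator. Uneven ladders and demand curves that are not log-concave are outside the analysis.

## A Benchmark Proofs

*Proof of Lemma 1.* By compactness, $A$ and $f$ are bounded above and away from zero on $[\underline p,\bar p]$, and $f$ is Lipschitz there, uniformly over markets. Hence $a_0,U_j,Y_j\asymp1$ and $a_j\asymp h$ for $j\ge1$. In particular, $Z$ is bounded.

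We maximize (2) over the box, ignoring the order constraints. For a direction $u$ with $u_0=u_k=0$,
$$-u^\top\nabla^2r\,u=\sum_{i<j}a_ib_je^{S_i-S_j}(u_j-u_i)^2\asymp h\sum_ju_j^2.\tag{6}$$
The terms with $i=0$ give the lower estimate. The inequality $(u_j-u_i)^2\le2u_j^2+2u_i^2$ gives the upper one. So the maximizer $S^*$ is unique. Also,
$$\partial_jr=hU_je^{-S_j}-a_jY_je^{S_j}=2\sqrt{ha_jU_jY_j}\,\sinh(Z_j(S)-S_j).\tag{7}$$
The first-order conditions therefore read $S^*_j=[z_j]$.

*(i)* We show by induction that $S^*$ is ordered. Suppose that $S_1^*\le\dots\le S_j^*$, where $j\le k-2$. Then $U_j\le e^{S_j^*}A(p_j)$, so
$$\frac{U_{j+1}}{U_j}\ge1+\frac{a_j}{A(p_j)}=\frac{A(p_{j+1})}{A(p_j)}\ge\frac{a_{j+1}}{a_j}.$$
The last step uses $a_{j+1}/A(p_{j+1})\le a_j/A(p_j)$, which follows from log-concavity and even spacing. Consequently,
$$2(z_{j+1}-z_j)=\log\frac{U_{j+1}}{U_j}-\log\frac{a_{j+1}}{a_j}+\log\frac{Y_j}{Y_{j+1}}\ge\log\Big(1+\frac{he^{-T}}{\bar p}\Big)\ge ch.$$
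This continues the induction, so $S^*$ is the optimal markdown schedule. Each of the three logarithms in the middle is $O(h)$, which gives the upper bound on $z_{j+1}-z_j$.

*(ii)* Expand $r$ around $S^*$. By (7), the linear term of the loss is of order $h\sum_j|z_j-S_j^*|\,|S_j-S_j^*|$. By (6), the remainder is of order $h\sum_j(S_j-S_j^*)^2$. For the last claim, either $[y]=[z]$ and $\ell([y],z)=0$, or $[y]$ lies between $y$ and $z$.

*(iii)* The partial derivatives of $Z_j$ in $S_1,\dots,S_{k-1}$ are nonnegative and sum to at most $1-a_0/(2U_j)\le1-c$. Thus $Z$ preserves order and is a contraction in the supremum norm. Projection is nonexpansive, so (3) gives
$$\|z-\tilde z\|_\infty\le(1-c)\|z-\tilde z\|_\infty+\max_i|\log(a_i/\tilde a_i)|.$$
This proves the first claim. If $\tilde Z\ge Z+\delta$, the iterates of $S\mapsto[\tilde Z(S)]$ started at $S^*$ increase to the unique fixed point $\tilde S^*$. Hence $\tilde z=\tilde Z(\tilde S^*)\ge\tilde Z(S^*)\ge z+\delta$. ∎

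*Proof of Lemma 2.* Let $S^{(-i)}$ be the schedule produced from the same seed when customer $i$ is deleted. The actual price path agrees with this schedule up to and including her purchase time. Her payment is therefore the one she would make under $S^{(-i)}$. This schedule is independent of her valuation and checks, so her expected payment is $\mathbb E\,r(S^{(-i)})$. Sum over $i$. ∎

## B Estimation Guarantees

**Lemma 3 (Identification from two prices).** *Let $M,\tilde M$ be regular and $\underline p\le p'<p\le\bar p$. With $\beta=\|\mu_p-\tilde\mu_p\|+\|\mu_{p'}-\tilde\mu_{p'}\|$, we have $\|z-\tilde z\|_\infty\le C\beta/(p-p')$.*

*Proof.* Define
$$R(u)=\frac{\bar G(p'-u)}{\bar G(p-u)}=\exp\int_{p'}^pH(v-u)\,dv.$$
Then $d\mu_{p'}=R(x^\top\theta)\,d\mu_p$, and likewise for $\tilde M$. On the relevant interval, $R$ is bounded and Lipschitz, and $R'\le-c(p-p')$. For $\phi(x)=x^\top(\theta-\tilde\theta)$, the rank condition and $\mu_p\ge cF$ give
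$$\begin{aligned}c(p-p')\|\theta-\tilde\theta\|^2&\le\int\phi(x)\big(R(x^\top\tilde\theta)-R(x^\top\theta)\big)\,d\mu_p\\&=\int\phi(x)R(x^\top\tilde\theta)\,d(\mu_p-\tilde\mu_p)+\int\phi\,d(\tilde\mu_{p'}-\mu_{p'})\\&\le C\beta\|\theta-\tilde\theta\|.\end{aligned}$$
Thus $\|\theta-\tilde\theta\|\le C\beta/(p-p')$.

Both $A(\bar p)$ and $f(v)$ have the form $\int\psi(x^\top\theta)\,d\mu_p$, with $\psi(u)$ equal to $\bar G(\bar p-u)/\bar G(p-u)$ or $g(v-u)/\bar G(p-u)$. These functions are uniformly bounded and Lipschitz. The two quantities therefore differ between the markets by at most $C(\|\theta-\tilde\theta\|+\beta)$. Apply Lemma 1(iii). ∎

*Proof of Proposition 1.* We use one standard concentration fact. The class $\mathcal T$ is uniformly bounded, contains zero, and has supremum-norm entropy at most $C/s$ at scale $s$. Let $\Xi_\phi$ be a centered sum of $K$ terms of the form $\phi(X)$ or $\phi(X)\mathbf 1\{V\ge p\}$. The customers may be drawn independently, or uniformly without replacement from a finite set. Hoeffding's inequality [8] covers both cases and makes the increments sub-Gaussian at scale $\sqrt K\|\phi-\phi'\|_\infty$. Dudley's tail bound [15, Theorem 8.1.6] then gives
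$$\mathbb P\Big(\sup_{\phi\in\mathcal T}|\Xi_\phi|>C\sqrt{Ku}\Big)\le2e^{-u},\qquad u\ge1.\tag{8}$$

*Step 1: The pool.* Define $\mu_p^{\rm pool}$ by $\int\phi\,d\mu_p^{\rm pool}=(n-1)^{-1}\sum_i\phi(X_i)\mathbf 1\{V_i\ge p\}$. Apply (8) with $u=3\log n$ at $n+1$ evenly spaced prices in $[\underline p,\bar p]$. The constant function one belongs to $\mathcal T$, so this also bounds the fraction of valuations between adjacent grid prices by $C\sqrt{\log n/n}$. Hence, with probability at least $1-1/n$,
$$\sup_{p\in[\underline p,\bar p]}\|\mu_p^{\rm pool}-\mu_p\|\le C\sqrt{\log n/n}.\tag{9}$$
We show that every pool satisfying (9) is typical.

*Step 2: One window.* Condition on the pool and the past at the start of a window. Let $N\le n$ be the number of remaining customers willing to pay $p$, and let $\bar\phi$ be their average of $\phi$, taken as zero if $N=0$. Put $\omega=1-e^{-\tau}\ge\tau/2$. The number $K$ of buyers in the window is binomial with parameters $N$ and $\omega$. Given $K$, the buyers form a uniform subset. By (4),
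$$\int\phi\,d(\hat\mu_p-\mu_p^{\rm pool})=\frac1{(n-1)\omega}\Big(\sum_{\text{buyers in window}}(\phi(X_i)-\bar\phi)+(K-N\omega)\bar\phi\Big).$$
For $1\le u\le n\tau$, Bernstein's inequality gives $|K-N\omega|\le C\sqrt{n\tau u}$, and hence $K\le Cn\tau$, except with probability $2e^{-u}$. Together with (8), this yields $\|\hat\mu_p-\mu_p^{\rm pool}\|\le C\sqrt{u/(n\tau)}$ except with probability $4e^{-u}$.

*Step 3: The fitted market.* When $u\ge\tau\log n$, the error in (9) is also at most $C\sqrt{u/(n\tau)}$. The true market thus fits both windows to this accuracy, except with probability $8e^{-u}$. So does the fitted market, and Lemma 3 gives (5). For $u>n\tau$, (5) holds with $C_2$ large because $z$ and $\hat z$ are bounded. ∎

## C Proof of the Upper Bounds

Atypical pools contribute $O(1)$ to the regret, so we condition on a typical pool. For a run of the tracking routine, put
$$\bar\tau=t_0+3\tau,\qquad\bar\eta=\bar p-p_{j_0}+\eta.$$
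The routine leaves $p_j$ at the later of $y_j$ and its arrival time plus any hold. Also, $\sum_{l>m}\tau_l\le2\tau_m$. Writing $m(i)$ for the block of $i$, we obtain
$$y_j\le\sigma_j\le\max\Big\{\bar\tau,\ \max_{j_0\le i\le j}\big(y_i+2\tau_{m(i)}\big)\Big\},\qquad j_0\le j<k.\tag{10}$$
Let $D_m=\|\hat z^{(m)}-z\|_\infty$, with $D_m=0$ if that estimate is never computed. For $m\ge1$, the threshold for $D_m$ in (5) is $2C_2\delta_m\sqrt u$.

### C.1 Cautious tracking and the class $\mathcal M_{\rm use}$

**Lemma 4.** *If $\eta\ge1/n$, then conditionally on the past at $t_0$, the cautious routine satisfies*
$$\mathbb E\,\mathcal L(S)\le C\Big(\bar\eta(z_1^++\bar\eta)+\bar\tau(\bar\tau-z_1)^++\eta\tau^2+\frac{\log n}{n\eta\tau}+\frac1n\Big).$$

*Proof.* There are $O(\log n)$ blocks. By (5) with $u=2\log n$, we have $D_m\le3C_2\delta_m\sqrt{\log n}$ for all $m\ge1$, except with probability $C/n$. On this event, (10) and the monotonicity of $z$ give $\sigma_j\le\max\{\bar\tau,z_j\}$ for every $j$. We split the sum in Lemma 1(ii) into three parts.

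If $\sigma_j>z_j$, then $\sigma_j\le\bar\tau$, and
$$\ell(S_j,z_j)=(S_j-S_j^*)(S_j+S_j^*-2z_j)\le2\bar\tau(\bar\tau-z_1)^+.$$

If $\sigma_j\le z_j$ and $j<j_1$, then $\ell(S_j,z_j)\le z_j^2\le C(z_1^++\bar\eta)$. There are at most $\bar\eta/h$ such indices.

If $\sigma_j\le z_j$ and $j$ lies in block $m\ge1$, then $\ell(S_j,z_j)\le(z_j-y_j)^2\le C(\tau_m^2+\delta_m^2\log n)$. The block has at most $2^m\eta/h$ indices, so it contributes at most
$$C2^{-m/3}\Big(\eta\tau^2+\frac{\log n}{n\eta\tau}\Big).$$
Summing over $m$ proves the lemma. ∎

For the policy on $\mathcal M_{\rm use}$, we have $\bar\tau\le\underline\Delta\le z_1$, $\bar\eta=\eta$ and $\tau\asymp1$. Lemma 4 gives $\mathbb E\mathcal L\le C(h+\sqrt{\log n/n})$. Lemma 2 turns this into the stated regret bound.

### C.2 The class $\mathcal M$

We must show that $\mathbb E\mathcal L\le C(\epsilon+h\Lambda)$. If $I\ge\log n$, Lemma 4 gives $\mathbb E\mathcal L\le C\epsilon$ directly. Assume that $I<\log n$, so that $\epsilon\le(\log n/n)^{1/3}$.

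*Step 1: Reduction.* The level at least doubles after each probe and never exceeds $2\log n$. Hence $\bar\eta,\bar\tau\le C\epsilon\log^5n$. For large $n$, all probes stay on the ladder, and every shape has $\tau\log n\le1$ and $\eta\ge1/n$. Moreover, $\bar\eta^2+\bar\tau^2\le C\epsilon$, and the final shape has $\eta\tau\ge\epsilon^2\log n$.

Define the cost of a shape as $\chi=(\eta z_1^++\tau z_1^-)/\epsilon$, and let $N$ be the number of probes. Rounding adds at most $h$ to each of the $N+1$ selected values of $\eta$. Lemma 4 therefore gives
$$\mathbb E\mathcal L\le C\Big(\epsilon+\epsilon\,\mathbb E\sum_{\text{shapes}}\chi+hz_1^+\,\mathbb EN\Big).\tag{11}$$

*Step 2: The cost of the shapes.* Consider a probe at level $\nu$. Put $\delta=C_2(I\nu^3)^{-1/2}$ and $\zeta=(\hat z_1-z_1)^2/\delta^2$. Conditionally on the past, $\mathbb P(\zeta>u)\le8e^{-u}$ for $u\ge1$. There are three possibilities for the next shape.

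- It is balanced. Then $\hat z_1^2\le12\delta^2\log(2\nu)$, so $\chi=2\nu|z_1|\le2\nu\delta\big(\sqrt{12\log(2\nu)}+\sqrt\zeta\big)$.
- It is slow or steep, and $\hat z_1z_1\ge0$. Then $\chi\le C/\nu$.
- It is slow or steep, and $\hat z_1z_1<0$. Then $2\nu<\nu^\sharp\le e^{\zeta/12}$, so $\chi\le C(\nu^\sharp)^5\le Ce^{\zeta/2}/\nu$.

Since $I\ge1$, the conditional mean of $\chi$ is at most $C\nu^{-1/4}$. The $i$th probe has level at least $2^i$, and the first shape has bounded cost. Thus $\mathbb E\sum\chi\le C$.

*Step 3: The number of probes.* Suppose that $z_1>0$, and let $\nu_*=C_3(1+z_1^{-2})$ with $C_3$ large. At most $\log_2\nu_*$ probes have a level below $\nu_*$, and $z_1\log_2\nu_*\le C$.

Call a probe at a level $\nu\ge\nu_*$ successful if $\zeta\le3$. This has conditional probability at least $1/2$. A success implies $\hat z_1\ge z_1/2$, and hence $\nu^\sharp\ge e^{I\nu^2}>2\nu$.

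Because $I\ge c(1+n/k^3)$, the first success either ends the probing or raises the level to at least $1+n/k^3$. Each later success either ends it or raises the level from $\nu$ to at least $e^\nu$. By (1), there are at most $\Lambda$ successes. The expected number of probes at levels $\nu\ge\nu_*$ is therefore at most $2\Lambda$. So $z_1^+\mathbb EN\le C\Lambda$, and (11) gives the claim.

### C.3 The class $\mathcal M_{\rm skip}$

Let $\delta_*=(n\tau_*)^{-1/2}=(n\eta)^{-1/4}$. Since $n\eta^5\ge1$,
$$\tau\le\delta_*\le\eta,\qquad\tau_*=\eta\delta_*^2,\qquad\delta_m=\tau_m,\qquad\bar\tau\le C\delta_*.$$
All windows are shorter than $1/\log n$. Integrating (5) gives
$$\mathbb ED_m^s\le C(2^{-2m/3}\delta_*)^s,\qquad m\ge0,\quad s\in\{2,3\}.\tag{12}$$
We will also use the elementary bound
$$h\sum_{i\ge0}\big((D-c_1ih)^+\big)^2\le C(hD^2+D^3),\qquad D\ge0.\tag{13}$$

For $j<j_0$, we have $S_j\le2\tau_*$, so $\ell(S_j,z_j)\le(z_j^+)^2+C\tau_*$. The definition of $j_0$ gives $z_j\le D_0-c_1(j_0-1-j)h$.

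For $j$ in block $m$, (10) gives $z_j-\sigma_j\le D_m+2\tau_m$. Since $z_{j_0}\ge-D_0$, it also gives
$$\sigma_j-z_j\le\max\Big\{\bar\tau+D_0-c_1(j-j_0)h,\ \ D_m,\ \ \max_{l<m}\big(D_l-c_1(j-j_{l+1})h\big)\Big\}.$$
Use $\ell(S_j,z_j)\le(\sigma_j-z_j)^2$, and bound the squared positive part of the maximum by the sum of the squared positive parts. Applying (13) and $h\le\eta$ yields
$$\mathcal L\le C\Big(\tau_*+h\bar\tau^2+\bar\tau^3+\sum_{m\ge0}\big(2^m\eta(D_m^2+\tau_m^2)+D_m^3\big)\Big).$$
By (12), $\mathbb E\mathcal L\le C\eta\delta_*^2=C\sqrt{\eta/n}$. The regret is at most $C\sqrt{n\eta}\le C(n^{2/5}+\sqrt{n/k})$. This completes the proof of Theorem 1. ∎

## D Twin Markets

We work in the setting of Theorem 2. A market is given by the two group means and the share of the first group.

**Lemma 5 (Twins).** *There are an interval $[\vartheta_-,\vartheta_+]$ and regular markets $M(\vartheta)$ indexed by it with the following property. For each $\tilde\vartheta$ in the interval and each $p^\circ\in[\underline p,\bar p]$, the market $M(\vartheta)$ has a regular twin $\tilde M$ at $p^\circ$ such that:*

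*(i) $|\tilde\mu_p(x)-\mu_p(x)|\le C|\tilde\vartheta-\vartheta|\,|p-p^\circ|$ for both $x\in\mathcal X$ and all $p\in[\underline p,\bar p]$;*

*(ii) all $\tilde z_j\le-1$ if $\tilde\vartheta=\vartheta_-$, and all $\tilde z_j\ge T$ if $\tilde\vartheta\ge\vartheta_+-1$;*

*(iii) $\tilde z_j\ge z_j+c_2(\tilde\vartheta-\vartheta)$ for all $j$ whenever $\tilde\vartheta\ge\vartheta$.*

*The twin depends smoothly on $(\vartheta,\tilde\vartheta,p^\circ)$ and equals $M(\vartheta)$ when $\tilde\vartheta=\vartheta$. The family does not depend on $n$ or $k$.*

*Proof.* We have $U_j/A(p_j)\in[1,e^T]$ and $Y_j\in[\underline pe^{-T},\bar p]$. So $Z_j$ differs from $\frac12\log(hA(p_j)/a_j)$ by at most a constant depending only on $T,\underline p,\bar p$. Furthermore,
$$a_j/A(p_j)=\exp\Big(\int_{p_{j+1}}^{p_j}f/A\Big)-1.$$
Hence all $Z_j\le-1$ if $f/A$ is large enough throughout the price range, and all $Z_j\ge T$ if it is small enough. The thresholds depend only on $T,\underline p,\bar p$.

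The Gaussian hazard $H(p-\vartheta)$ decreases from $\infty$ to $0$ as $\vartheta$ increases. Choose $\vartheta_-$ and $\vartheta_+$ so that this hazard meets the first condition strictly at $\vartheta_-$ and the second strictly at $\vartheta_+-1$.

Let $w=\frac12\bar G(\bar p-\vartheta_-)$. In $M(\vartheta)$, group one has mean $\vartheta$ and share $w$. Group two has a mean $\xi$, which we fix below. The twin has means $\tilde\vartheta,\tilde\xi$ and share $\tilde w$, determined by
$$\tilde w\,\bar G(p^\circ-\tilde\vartheta)=w\,\bar G(p^\circ-\vartheta),\qquad(1-\tilde w)\,\bar G(p^\circ-\tilde\xi)=(1-w)\,\bar G(p^\circ-\xi).$$
Then $\tilde w\in[2w^2,1/2]$. As $\xi\to-\infty$, we have $\tilde\xi\to-\infty$ uniformly, and
$$\partial_{\tilde\vartheta}\tilde\xi=\frac{\partial_{\tilde\vartheta}\tilde w}{(1-\tilde w)H(p^\circ-\tilde\xi)}$$
stays bounded. The contributions of group two to $\tilde A$, $\tilde f$, $\tilde f'$, $\partial_{\tilde\vartheta}\tilde A$ and $\partial_{\tilde\vartheta}\tilde f$ therefore tend to zero uniformly on the price range.

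The contributions of group one to $\tilde A$ and $\tilde f$ are bounded away from zero, and $(\log\bar G)''=-H'<0$. For sufficiently negative $\xi$, every twin thus has log-concave demand and satisfies (ii).

For (iii), let $v_i$ be the conditional mean of $\mathcal N(\tilde\vartheta,1)$ on the valuation segment defining $a_i$. Then $v_0\ge\bar p+c$ and $\bar p\ge v_1\ge v_2\ge\cdots$. As $\xi\to-\infty$, uniformly in $i$ and $k$,
$$\partial_{\tilde\vartheta}\log\tilde a_i=\partial_{\tilde\vartheta}\log\tilde w-\tilde\vartheta+v_i+o(1).$$
By (3),
$$2\,\partial_{\tilde\vartheta}\tilde Z_j(S)=\sum_{i<j}\frac{\tilde a_ie^{S_i}}{\tilde U_j}(v_i-v_j)+o(1).$$
All summands are nonnegative. The one with $i=0$ is bounded below by a positive constant independent of $\xi$. Fix $\xi$ negative enough that $\partial_{\tilde\vartheta}\tilde Z_j\ge c_2>0$. Lemma 1(iii) now gives (iii).

Take $\kappa\le2w^2$, and take $B$ larger than the absolute value of every mean in the family. All the markets are then regular. Finally, the difference in (i) is smooth on a compact parameter set and vanishes when $\tilde\vartheta=\vartheta$ or $p=p^\circ$. Bounding its mixed derivative proves (i). ∎

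**Lemma 6 (Information).** *Fix a markdown policy and a stopping time $\rho\le T$. Let $\mathbb P$ and $\tilde{\mathbb P}$ be the laws of the history up to $\rho$ under $M(\vartheta)$ and under a twin at $p^\circ$. Then*
$$\mathrm{KL}(\mathbb P,\tilde{\mathbb P})\le Cn(\tilde\vartheta-\vartheta)^2\,\mathbb E\int_0^\rho(p(t)-p^\circ)^2\,dt.$$

*Proof.* Along a markdown path, let $s_t(x)$ be the probability that a customer is in group $x$ and has bought by time $t$. It solves $\dot s_t=\mu_{p(t)}-s_t$, so $s_t=\int_0^te^{u-t}\mu_{p(u)}\,du$.

Given the history, the $N_t\le n$ remaining customers are independent, and each is conditioned only on not having bought along the realized path. Purchases from group $x$ thus have intensity $N_{t-}\lambda_t(x)$, where
$$\lambda_t(x)=\frac{\mu_{p(t)}(x)-s_t(x)}{1-s_t(\mathcal X)}.$$
The numerator is at least $e^{-T}\mu_{p(t)}(x)\ge c$, and the denominator is at least $e^{-T}$. The same holds for the twin. The entropy formula for point processes gives
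$$\mathrm{KL}=\mathbb E\int_0^\rho N_t\sum_x\Big(\lambda_t\log\frac{\lambda_t}{\tilde\lambda_t}-\lambda_t+\tilde\lambda_t\Big)dt\le Cn\,\mathbb E\int_0^\rho\sum_x(\lambda_t-\tilde\lambda_t)^2dt.$$
By Lemma 5(i),
$$|\lambda_t-\tilde\lambda_t|\le C|\tilde\vartheta-\vartheta|\Big(|p(t)-p^\circ|+\int_0^t|p(u)-p^\circ|\,du\Big).$$
The Cauchy–Schwarz inequality finishes the proof. ∎

## E Proof of the Lower Bounds

For an event $\mathcal E$ determined at time $\rho$, we use
$$\mathbb P(\mathcal E)\log\frac1{\tilde{\mathbb P}(\mathcal E)}\le\mathrm{KL}+\log2,\tag{14}$$
$$\mathbb P(\mathcal E)+\tilde{\mathbb P}(\mathcal E^c)\ge\tfrac12e^{-\mathrm{KL}}.\tag{15}$$
The first follows from data processing, and the second is the Bretagnolle–Huber inequality [13].

Fix a policy, and let $\alpha$ be the supremum of $\mathbb E\mathcal L$ over the class in question. By Lemma 2, its worst-case regret is $n\alpha$. Each claimed bound is $O(n)$, because $\Lambda\ge2$ forces $k>(n/\log n)^{1/3}\ge\Lambda$ for large $n$. We may therefore assume that $\alpha$ is below a small constant.

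### E.1 The class $\mathcal M_{\rm use}$

*Step 1: The policy cannot cut deeply.* Let $\mathbb P$ refer to $M(\vartheta_+)$, whose optimal schedule holds $\bar p$ until $T$. Put $t_1=3T/4$. If $S_j\le t_1$, then $\mathcal L\ge cjh$, so $\mathbb P(S_j\le t_1)\le C\alpha/(jh)$. For a large constant $C_4$, define
$$J=1+\lfloor C_4\alpha/h\rfloor,\qquad\eta=(J-1)h\le C_4\alpha.$$
We may assume that $\eta\le c_0:=\min\{W/4,\,T/(16C_1)\}$. Then $J<k$ and
$$\mathbb P(S_J>t_1)\ge1/2.\tag{16}$$

Take any twin at $\bar p$ and any $t\le t_1$. Lemma 6 with $\rho=\min\{S_J,t\}$ gives $\mathrm{KL}\le Cnt\eta^2$. By (14) and (16),
$$\tilde{\mathbb P}(S_J>t)\ge\tfrac14e^{-Cnt\eta^2}.\tag{17}$$

*Step 2: The twin is served too late.* By continuity and Lemma 5(ii), some twin at $\bar p$ has $\tilde z_1=T/2$. It belongs to $\mathcal M_{\rm use}$. At least $c_0/h$ indices satisfy $\eta\le(j-1)h\le2c_0$, and each has $J\le j<k$ and $\tilde z_j\le5T/8$. On $\{S_J>t_1\}$, the twin's loss is thus at least $c$. Hence
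$$\alpha\ge ce^{-Cn\eta^2}.$$

If $\eta=0$, this gives $\alpha\ge c$. Otherwise, $C_4\alpha\ge\eta\ge h$. In both cases $\alpha\ge ch$.

We also have $\alpha\ge ce^{-Cn\alpha^2}$. Either $Cn\alpha^2\ge\frac14\log n$, or this inequality gives $\alpha\ge cn^{-1/4}$. In both cases $\alpha\ge c\sqrt{\log n/n}$. This proves the bound for $\mathcal M_{\rm use}$.

### E.2 The class $\mathcal M$

Now $\alpha$ is the supremum over $\mathcal M$. The preceding argument still applies, so (16), (17) and $\alpha\ge ch$ hold.

Consider a twin of $M(\vartheta_+)$ with $\tilde\vartheta=\vartheta_-$, at any price. All its ideal switching times are at most $-1$. If $j\le J$ and $S_j>t$, its loss is at least $ch(k-j)t\ge c(W-\eta)t$. Therefore
$$\tilde{\mathbb P}(S_j>t)\le C_5\alpha/t,\qquad j\le J,\quad t>0.\tag{18}$$

*Step 1: The term $n^{2/3}$.* For the twin at $\bar p$, (17) and (18) give $\alpha\ge cte^{-Cnt\alpha^2}$ for $t\le t_1$. Taking $t=\min\{t_1,1/(n\alpha^2)\}$ yields $\alpha\ge cn^{-1/3}$.

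*Step 2: A new twin at each price.* For $1\le j\le J$ and deterministic $s,t\ge0$, consider the event $\{S_{j-1}\le s,\ S_j>t\}$. It is determined at the stopping time $\rho$ that equals $s$ if $S_{j-1}>s$ and equals $S_j$ otherwise. Before $\rho$, the price differs from $p_j$ for at most $s$ time units, and by at most $\eta$. For the twin at $p_j$ with $\tilde\vartheta=\vartheta_-$, Lemma 6 gives $\mathrm{KL}\le C_6n\alpha^2s$.

Set $s_0=0$ and
$$s_j=C_5\alpha\exp\{4J(1+C_6n\alpha^2s_{j-1})\}.$$
By (14) and (18),
$$\mathbb P(S_{j-1}\le s_{j-1},\ S_j>s_j)\le\frac1{4J}.$$
A union bound gives $\mathbb P(S_J>s_J)\le1/4$. Comparing with (16), we obtain $s_J>t_1$.

*Step 3: Counting exponentials.* Let $u_j=n\alpha^2s_j$. Then $u_0=0$, $u_J\ge cn^{1/3}$, and
$$u_j=C_5n\alpha^3\exp\{4J(1+C_6u_{j-1})\}.$$
Since $\alpha\le Jh/C_4$, we can choose $v=CJ^3(1+n/k^3)$ with $v\ge\max\{C_5n\alpha^3,\ 4J(1+C_6),\ 10\}$.

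Whenever $y\ge v$ and $u_{j-1}\le y$, we have $u_j\le ye^{y^2}\le\exp(e^y)$. For large $n$, it follows that
$$n\le e^{u_J}\le\exp^{(2J+1)}(v).$$
Thus at most $2J+2$ logarithms reduce $n$ to at most $\log v\le C+3\log J+n/k^3$. Each further logarithm subtracts at least one. By (1), $\Lambda\le CJ$. Since $\alpha\ge ch$, we also have $J\le C\alpha/h$. Hence $\alpha\ge ch\Lambda$, which proves the bound for $\mathcal M$.

### E.3 The class $\mathcal M_{\rm skip}$

Let $\delta>0$ solve $n(h+\delta)\delta^4=1$, so that $\delta\le n^{-1/5}$. Put $j^\circ=\lceil k/2\rceil$ and $p^\circ=p_{j^\circ}$. Then $j^\circ<k$ and $W/3\le\bar p-p^\circ\le W/2$.

*Step 1: Two markets.* By continuity, some $M(\vartheta)$ has $z_{j^\circ}=0$, and necessarily $\vartheta<\vartheta_+-1$. Take its twin at $p^\circ$ with $\tilde\vartheta=\vartheta+\delta/c_2$. Lemmas 5(iii) and 1(iii) give $\delta\le\tilde z_{j^\circ}\le C\delta$.

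Every price above $\bar p-\gamma$ exceeds $p^\circ$ by at least $W/12$. By Lemma 1(i), both markets lie in $\mathcal M_{\rm skip}$ for large $n$.

*Step 2: The decision.* Let $K=\lfloor\delta/(8C_1h)\rfloor$ and $J=j^\circ+K$. We have $J+K<k$ for large $n$, and $(K+1)h\ge c(h+\delta)$.

If $S_J>\delta/2$, the indices $J,\dots,J+K$ have $S_j>\delta/2$ and $z_j\le\delta/4$. If $S_J\le\delta/2$, the indices $j^\circ,\dots,J$ have $S_j\le\delta/2$ and $[\tilde z_j]\ge\delta$. The loss is thus at least $c(h+\delta)\delta^2$ under $M(\vartheta)$ in the first case, and under the twin in the second.

*Step 3: Information is paid for in regret.* Let $\rho=\min\{S_J,\delta/2\}$. Before $\rho$, the price is at least $p^\circ-C\delta$. Prices below $p^\circ$ therefore contribute at most $C\delta^3$ to the integral in Lemma 6. For prices above $p^\circ$, summation by parts gives
$$\begin{aligned}\int_0^T\big((p(t)-p^\circ)^+\big)^2dt&=\sum_{j<j^\circ}S_j\big((p_j-p^\circ)^2-(p_{j+1}-p^\circ)^2\big)\\&\le2h\sum_{j<j^\circ}S_j(p_j-p^\circ)\le C\mathcal L(S).\end{aligned}$$
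The last step uses $z_j\le-c_1(p_j-p^\circ)$ and $\ell(S_j,z_j)\ge2S_j|z_j|$. So $\mathrm{KL}\le Cn\delta^2(\alpha+\delta^3)$.

By (15) and the choice of $\delta$,
$$n\alpha\delta^2\ge c\exp(-Cn\alpha\delta^2).$$
Hence $n\alpha\ge c\delta^{-2}$. Finally, $\delta^{-2}\ge n^{2/5}$ and $\delta^{-2}=\sqrt{n(h+\delta)}\ge\sqrt{nh}$. This completes the proof of Theorem 2. ∎

### E.4 Proof of Proposition 2

Lemma 2 remains valid because the survey is independent of the pool. Choose $M(\vartheta)$ with $z_1=T/2$. Let $\delta=c(N+1)^{-1/2}$ with $c$ small, and take the twin at $\bar p$ with $\tilde\vartheta=\vartheta+\delta/c_2$. Both markets lie in $\mathcal M_{\rm use}$, and $[\tilde z_1]\ge T/2+\delta$.

By Lemma 6, purchases up to $S_1$ contribute no relative entropy. The two group shares differ by $O(\delta)$ and are bounded away from zero and one, so the survey contributes at most $CN\delta^2\le C$. Apply (15) to the event $\{S_1>(T+\delta)/2\}$. Under one of the two markets, $S_1$ misses its optimal value by at least $\delta/2$ with probability at least $c$. Lemmas 1(ii) and 2 then give regret at least $cnh\delta^2$. ∎
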